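# The feedback cost of removing false alarms by bidirectional retrieval with Boolean ANDing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sommer and Palm (1999) introduced crosswise bidirectional (CB) retrieval to remove false alarms from the address of a Willshaw memory and to segment superimposed addresses. We determine how much feedback these tasks require asymptotically. We consider random memories in an $m\times m$ matrix of constant density, with logarithmic address activity and content activity $m^{\beta+o(1)}$, $0\le\beta<1/2$. The load is low enough for one-step retrieval from a correct address. The initial pattern has no misses and is a constant factor too large. The retrieval procedures are arbitrary, except that address activity stays inside the initial pattern, all content units follow a common rule, and feedback consists of exact counts of content units. This class includes CB retrieval with Boolean ANDing. We prove that $m^{\tau+o(1)}$ counts are necessary and sufficient, for an explicit exponent $\tau$. The optimum is attained by pattern part retrieval or by conditional links of higher order. The lower bound allows full adaptivity and uses no complexity assumption. For example, if half of the initial pattern is wrong and the load approaches $\ln 2$ bit/synapse, then $\tau$ approaches $0.62$ for logarithmic content activity, whereas $\tau=0$ for $\beta\ge0.314$.

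*Keywords:* Bidirectional associative memory; Conditional links; Segmentation; Counting queries; Lower bounds

## Nomenclature

| Symbol | Meaning |
|---|---|
| $a$, $b$ | activity of an $x$-memory, mean activity of a $y$-memory |
| $J$ | number of memories contained in the initial pattern |
| $N=\lfloor Ka\rfloor$ | activity of the initial pattern |
| $p$ | limiting density of ones in the matrix |
| $q=b/m$ | activity level of the $y$-memories |
| $T$ | number of counts |
| $v_j$ | column $j$ of the matrix, restricted to the initial pattern |
| $\Theta$ | value of a dendritic sum |

## 1. Introduction

The binary associative memory of Willshaw et al. (1969) stores $\ln2$ bit/synapse when it is addressed without errors. False alarms in the address sharply reduce the load at which one-step retrieval works. Iterative retrieval is the usual remedy (Schwenker et al., 1996). For hetero-association, Sommer and Palm (1999) proposed CB retrieval, which evaluates overlaps between synaptic vectors, called conditional links. In their simulations it remained efficient when half of the active address units were wrong, and it could separate superimposed addresses.

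Later analyses compare capacities and particular retrieval rules (Knoblauch et al., 2010; Gripon et al., 2016). They leave open what better links, better thresholds or more iterations could achieve. We answer this question for a class of procedures that contains CB retrieval with Boolean ANDing. For the random memories and initial patterns of Section 2, we find the exact exponent of the number of values that must be fed back. The two optimal strategies are extensions of devices introduced by Sommer and Palm.

The closest lower bounds come from learning theory and data streams. The columns of our matrix nearly follow the planted biclique distribution, for which Feldman et al. (2017) proved statistical query lower bounds. Those bounds require approximate answers. Dendritic sums are exact, and exact averages can be used to extract individual samples (Abbe et al., 2021). Streaming lower bounds do apply to exact sums. For $b$ planted items among $L$, they have the form $L/b^2$ (Lovett and Zhang, 2023; Braverman et al., 2024; Garg et al., 2026). Our exponent can be strictly larger than a bound of this form (Section 5.2). Gribelyuk et al. (2025) treat integer linear sketches by a lattice method that uses discrete Gaussian inputs.

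Our main tool is Proposition 4.3. It bounds the effect of an added Poisson sample on any adaptive sequence of exact counts by two quantities computed without the added sample.

The paper has six sections. Section 2 specifies the memory and the initial patterns, and Section 3 the retrieval procedures. Section 4 states and proves the result. Section 5 evaluates the exponent, and Section 6 discusses its implications and limits.

## 2. The memory model

### 2.1. The Willshaw matrix

Both layers have $m$ units, and patterns are identified with their sets of active units. We store $M$ independent pairs $(x^k,y^k)$. Each $x^k$ is a uniformly random $a$-set. Independently, each component of $y^k$ is active with probability $q=b/m$. The matrix is $C_{ij}=\max_k x^k_iy^k_j$.

Fix $\alpha>0$, $0\le\beta<1/2$ and $0<p<1$, and let $m\to\infty$ with

$$a\sim\alpha\ln m,\qquad b=m^{\beta+o(1)},\qquad \frac b{\ln\ln m}\to\infty,\qquad M=\Big\lfloor\frac{m^2}{ab}\ln\frac1{1-p}\Big\rfloor. \tag{1}$$

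The density of $C$ tends to $p$. A correct address produces about $mp^a$ false alarms in one step. We require this number to be polynomially smaller than $b$:

$$\omega:=\alpha\ln(1/p)+\beta-1>0. \tag{2}$$

The load in bit/synapse is

$$A=\lim\frac{Mb\log_2(m/b)}{m^2}=\frac{1-\beta}{\alpha}\log_2\frac1{1-p}. \tag{3}$$

For every $\beta$, it approaches $\ln2$ when $p=1/2$ and $\omega\downarrow0$.

### 2.2. Initial patterns

Fix $K>1$. The initial pattern $x(0)$ has $N=\lfloor Ka\rfloor$ units and is of one of two kinds.

- *Random false alarms* ($J=1$): $x(0)$ consists of $x^1$ and $N-a$ other units chosen uniformly at random.
- *Superposition* ($J=K$, an integer): $x(0)=x^1\cup\dots\cup x^K$. We condition on these memories being disjoint, an event of probability $1-o(1)$.

Given $x(0)$, each of $x^1,\dots,x^J$ is a uniformly distributed $a$-subset of it. We write $v_j=\{i\in x(0):C_{ij}=1\}$, so that $|v_j|$ is the first dendritic sum of unit $j$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

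## 3. Retrieval strategies

### 3.1. Counting procedures

Each $y$-unit $j$ knows $v_j$ and has a private finite random string. The strings are independent and identically distributed. A controller represents the $x$-layer and the threshold regulation. It knows $x(0)$ and the model parameters.

In one *count*, the controller announces a condition on pairs (column, string) and learns exactly how many $y$-units satisfy it. The condition may depend on all earlier answers. At the end, the controller outputs an $a$-set $\hat x\subset x(0)$ and a condition that defines the pattern $\hat y$. For segmentation it may output $J$ such pairs. We call this a *counting procedure*. Its computation and memory are unrestricted.

### 3.2. CB retrieval

The conditional links of Sommer and Palm are

$$w^x_{jl}=\sum_iC_{ij}C_{il}x_i,\qquad w^y_{ii'}=\sum_jC_{ij}C_{i'j}y_j.$$

CB retrieval thresholds the vectors $w^xy$ and $w^yx$. If every update of $x$ uses Boolean ANDing, as in their variant II, then $x$ stays inside $x(0)$.

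Inductively, $y_j$ is a function of $v_j$ and the earlier answers. Hence each $w^y_{ii'}$ is a count. The sum

$$[w^xy]_j=\sum_{i\in v_j}x_i\sum_lC_{il}y_l$$

is determined by $v_j$ and $N$ counts. A threshold that gives a prescribed activity is found by bisection with $O(\ln m)$ counts. One CB iteration therefore costs $O(\ln^2m)$ counts. Standard bidirectional retrieval with ANDing is covered in the same way.

### 3.3. Pattern parts and links of higher order

Both optimal strategies first select the $y$-units whose dendritic sum has a suitable value $\Theta$.

*Pattern part retrieval* marks a random part of these units and reads their columns. The multiset of $n$ marked columns can be read with $1+Nn$ counts, by exploring the binary tree of their prefixes.

*Conditional links of order $d$* are the counts

$$w_I=\#\{j:|v_j|=\Theta,\ I\subset v_j\},\qquad I\subset x(0),\quad |I|=d. \tag{4}$$

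For $d\le\Theta$, these $\binom Nd$ numbers determine $\sum_{j:|v_j|=\Theta}f(v_j)$ for every polynomial $f$ of degree at most $d$. The links $w^y_{ii'}$ correspond to $d=2$.

## 4. Model analysis

### 4.1. Definitions and main result

Let $P_{\rm B}(p,n;t)=\binom ntp^t(1-p)^{n-t}$. The nominal numbers of wrong and correct $y$-units with dendritic sum $\Theta$ are

$$L_\Theta=mP_{\rm B}(p,N;\Theta),\qquad b_\Theta=bP_{\rm B}(p,N-a;\Theta-a).$$

A random $\Theta$-subset of $x(0)$ contains a given $a$-set with probability $\pi_\Theta=\binom\Theta a/\binom Na$. Direct calculation gives

$$\frac{b_\Theta}{L_\Theta\pi_\Theta}=qp^{-a}=m^{\omega+o(1)}. \tag{5}$$

For $0\le d\le\min(a,N-\Theta)$, put

$$\lambda_d=\frac{\binom ad\binom{N-\Theta}d}{\binom\Theta d\binom{N-a}d},\qquad G_{\Theta,d}=\binom Nd\lambda_d\frac{b_\Theta^2}{L_\Theta}. \tag{6}$$

The quantity $G_{\Theta,d}$ will be the signal-to-noise ratio of the links of order $d$.

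Write $\Theta=a+u(N-a)$ and $d=\delta a$, where $0\le u\le1$ and $0\le\delta\le\delta_u:=\min\{1,(K-1)(1-u)\}$. Define

$$I(u,p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p},\qquad \Phi(t,\delta)=\alpha\,[t\ln t-\delta\ln\delta-(t-\delta)\ln(t-\delta)].$$

By Stirling's formula, $\binom Nd=m^{\Phi(K,\delta)+o(1)}$ uniformly. In the same sense, $b_\Theta$, $L_\Theta$ and $G_{\Theta,d}$ have the continuous exponents

$$
\begin{aligned}
B(u)&=\beta-\alpha(K-1)I(u,p),\\
L(u)&=1-\alpha K\,I\Big(\frac{1+(K-1)u}K,\,p\Big),\\
G(u,\delta)&=2B(u)-L(u)+\Phi(K,\delta)+\Phi(1,\delta)+\Phi((K-1)(1-u),\delta)\\
&\qquad-\Phi(1+(K-1)u,\delta)-\Phi(K-1,\delta).
\end{aligned}
$$

The exponents of the two strategies, and their minimum, are

$$
\begin{aligned}
\tau_{\rm P}&=\min\{\max(0,L(u)-B(u)):B(u)\ge0\},\\
\tau_{\rm L}&=\min\{\Phi(K,\delta):B(u)\ge0,\ G(u,\delta)\ge0\},\\
\tau&=\min(\tau_{\rm P},\tau_{\rm L}).
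\end{aligned}\tag{7}
$$

Taking $u=p$ shows that $\tau<1$.

**Theorem 4.1.** (Feedback cost of retrieval.) *Assume Eqs. (1) and (2), let $x(0)$ be of either kind in Section 2.2, and fix $\epsilon>0$.*

*(a) There is a counting procedure with at most $m^{\tau+\epsilon}$ counts and polynomial running time that w.h.p. finds all of $x^1,\dots,x^J$ exactly. It retrieves each corresponding $y^k$ with no misses and $o(b)$ false alarms.*

*(b) Suppose $\tau>\epsilon$. For every counting procedure with at most $m^{\tau-\epsilon}$ counts, w.h.p. each output pair satisfies*

$$|\hat x\cap x^k|\le(1/K+o(1))\,a,\qquad |\hat y\,\triangle\,y^k|\ge(1-p)\,b/3\qquad\text{for all }k\le J.$$

The overlap $a/K$ in (b) is that of a random guess.

We use the following standard fact about the Johnson scheme (Delsarte, 1973; Godsil and Meagher, 2016, Ch. 6). Give the $a$-subsets and the $\Theta$-subsets of an $N$-set their uniform probability measures. Let $U$ map a function on $a$-sets to its averages over the $a$-subsets of each $\Theta$-set. The nonzero squared singular values of $U$ are the nonincreasing numbers $\lambda_d$, with multiplicities $\binom Nd-\binom N{d-1}$. On either side, the singular spaces with indices up to $d$ span the polynomials of degree at most $d$.

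Taking the trace of $U^*U$ gives $\sum_d[\binom Nd-\binom N{d-1}]\lambda_d=1/\pi_\Theta$. Also,

$$\frac{G_{\Theta,d+1}}{G_{\Theta,d}}=\frac{N-d}{d+1}\cdot\frac{a-d}{\Theta-d}\cdot\frac{N-\Theta-d}{N-a-d}$$

is nonincreasing in $d$. Together with Eq. (5), these facts show that

$$G(u,\cdot)\text{ is concave, with maximum }B(u)+\omega. \tag{8}$$

In particular, the set defining $\tau_{\rm L}$ is not empty.

### 4.2. Distribution of the columns

For numbers $p_i$, $i\in x(0)$, let $Q$ be the law of a set that contains each $i$ independently with probability $p_i$. Let $Q_x$ be the law of the union of this set with $x$.

**Proposition 4.2.** (Willshaw model: reduction to a mixture.) *Condition on $x(0)$ and on the $x^k$ with $k>J$. W.h.p. these determine numbers $p_i$ with $|p_i-p|\le\sqrt q\ln m$ for which the following holds. Given $x^1,\dots,x^J$, the joint law of the columns and of $y^1,\dots,y^J$ is within $o(1)$ in total variation of this model:*

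- *The $y$-units are independent.*
- *For each $k\le J$, with probability $q$ a unit belongs to $y^k$ alone and has a column drawn from $Q_{x^k}$.*
- *With probability $1-Jq$ it belongs to none of $y^1,\dots,y^J$ and has a column drawn from $Q$.*

**Proof.** Given all $x$-memories, the $y$-units are independent. Consider the memories with $k>J$. W.h.p. none meets $x(0)$ in three units, since $MN^3a^3/m^3\to0$. The number $R$ that meet it in two units has mean $O(N^3/b)$, so $R\le N^4/b$ w.h.p.

Let $n_i$ be the number that meet $x(0)$ exactly in $\{i\}$. It is binomial with mean $q^{-1}\ln\frac1{1-p}\,(1+O(N^2/m))$. By Chernoff's bound, all the numbers $p_i=1-(1-q)^{n_i}$ have the stated accuracy w.h.p. These memories contribute a set with law $Q$ to each column.

Taking the union with a fixed set $Y$ gives a law with density at most $(2/p)^{|Y|}$ relative to $Q$. The $R$ pairs therefore change the law by a factor between $(1-q)^R$ and $(1+4q/p^2)^R$, which is $1+O(N^4/m)$. The $\chi^2$-divergence for all $m$ columns is then $O(N^8/m)$.

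Finally, the units that belong to two of $y^1,\dots,y^J$ account for total variation $O(mq^2)$. This tends to zero because $\beta<1/2$. ∎

From now on we work in the mixture model, with the $p_i$ fixed. We record two consequences.

**(U)** Replacing every $p_i$ by $p$ changes each value of $Q$ and $Q_x$ by a factor $1+O(\sqrt q\ln^2m)$.

**(R)** W.h.p., every pattern $y$ with $|y\triangle y^k|\le(1-p)b/3$ yields $x^k$ in one backward step.

For (R), the sums $\sum_{j\in y^k}C_{ij}$ equal $(1+o(1))b$ for $i\in x^k$ and $(p+o(1))b$ for the other $i\in x(0)$. This holds simultaneously for all $i$, since $b/\ln N\to\infty$. Replacing $y^k$ by $y$ changes each sum by at most $(1-p)b/3$, so the $a$ largest sums still identify $x^k$.

### 4.3. Sensitivity of adaptive counts

This section concerns a general finite set $V$. A *Poisson sample* with intensity $\Lambda$ is a family $\xi=(\xi(v))_{v\in V}$ of independent Poisson variables with means $\Lambda(v)$. We write $\xi(f)=\sum_v\xi(v)f(v)$, and likewise for intensities. We identify $v$ with its unit vector and use Mecke's formula

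$$\mathbb E[\xi(v)\Psi(\xi)]=\Lambda(v)\,\mathbb E\Psi(\xi+v). \tag{9}$$

The squared Hellinger distance $h^2(P,P')=1-\sum\sqrt{PP'}$ is jointly convex and satisfies $h^2\le\frac12\|P-P'\|_1\le\sqrt2\,h$.

Fix $\Lambda>0$ and a deterministic procedure that adaptively asks for the numbers of sample points in $T$ subsets of $V$. Extend it arbitrarily to all integer answers. For $s\in\mathbb Z^T$, let $F_s:\mathbb Z^V\to\mathbb Z^T$ be the linear map whose rows indicate the sets asked along the answer sequence $s$. On any input $\zeta\in\mathbb Z^V$, the answer sequence is the unique $s$ with $F_s\zeta=s$.

Split the sample as $\xi=\xi_1+\xi_2$, with independent halves of intensity $\Lambda/2$. Let $s$ be the answer sequence on $\xi$, and let $z=F_s\xi_1$. Define

$$r(v)=\frac{\mathbb E[\xi_1(v)\mid s,z]}{\Lambda(v)/2}.$$

For a further intensity $\nu$, put

$$\mathcal D(\nu)=\mathbb E\,|\nu(r-1)|,\qquad \mathcal E(\nu)=\mathbb E\,\nu\big((\sqrt r-1)^2\big).$$

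The random function $r$ does not depend on $\nu$. Both quantities are therefore subadditive in $\nu$.

**Proposition 4.3.** (Adaptive counts: effect of an added sample.) *Let $P$ and $P^\nu$ be the laws of the answer sequence on Poisson samples with intensities $\Lambda$ and $\Lambda+\nu$. Then*

$$h^2(P^\nu,P)\le2\mathcal D(\nu)+10\sqrt{\mathcal E(\nu)}+2\mathcal E(\nu).$$

**Proof.** Abbreviate the two quantities by $\mathcal D$ and $\mathcal E$.

*Step 1: reduction to translations.* For $\zeta\in\mathbb Z^V$, let $P_\zeta(s)=\Pr[F_s(\xi+\zeta)=s]$. This is the law of the answers on $\xi+\zeta$, so it is a probability distribution even if $\zeta$ has negative entries.

For fixed $s$, let $\varphi(z)=\Pr[F_s\xi_1=z]$. If $P(s)>0$, the conditional law of $z$ given $s$ is

$$W(z)=\varphi(z)\varphi(s-z)/P(s).$$

Let $S_\zeta$ denote translation by $F_s\zeta$, so that $(S_\zeta W)(z)=W(z-F_s\zeta)$. Put $g(\zeta)=\sum_z\sqrt{W\,S_\zeta W}$. We have

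$$P(s)^2\,W(z)\,(S_\zeta W)(z)=\big[\varphi(z-F_s\zeta)\varphi(s-z)\big]\big[\varphi(z)\varphi(s-z+F_s\zeta)\big].$$

Summed over $z$, the two brackets give $P_\zeta(s)$ and $P_{-\zeta}(s)$. By Cauchy–Schwarz, $P(s)g(\zeta)\le\sqrt{P_\zeta(s)P_{-\zeta}(s)}$. Hence

$$\sqrt{P_\zeta(s)/P(s)}+\sqrt{P_{-\zeta}(s)/P(s)}\ge2\sqrt{g(\zeta)}\ge2g(\zeta).$$

Average over $s\sim P$. The second term on the left has mean at most one, so

$$h^2(P_\zeta,P)\le2\,\mathbb E_s[1-g(\zeta)]\le\mathbb E_s\|S_\zeta W-W\|_1.$$

Let $\eta$ be a Poisson sample with intensity $\nu$, independent of $s$. Convexity gives

$$h^2(P^\nu,P)\le\mathbb E\|S_\eta W-W\|_1. \tag{10}$$

On the right, the queries no longer depend on the added sample.

*Step 2: translation by one point.* Prescribing $(s,z)$ amounts to the product event $\{F_s\xi_1=z,\ F_s\xi_2=s-z\}$. By Eq. (9),

$$r(v)=\varphi(z-F_sv)/\varphi(z).$$

The analogous function for $\xi_2$ is $r'(v)=\varphi(s-z-F_sv)/\varphi(s-z)$. By symmetry, $r'$ has the same law as $r$. Eq. (9) also shows that $\varphi(z)=0$ implies $\varphi(z-F_sv)=0$. Thus, as functions on all of $\mathbb Z^T$,

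$$W\,r(v)=S_v\big(W\,r'(v)\big). \tag{11}$$

Since $1-g(v)=\frac12\|\sqrt W-S_v\sqrt W\|_2^2$, Eq. (11) and the triangle inequality yield

$$1-g(v)\le\sum_zW(z)\Big[(\sqrt{r(v)}-1)^2+(\sqrt{r'(v)}-1)^2\Big]. \tag{12}$$

*Step 3: fluctuation.* By Parseval's identity, $g(\zeta)=\int e^{\mathrm i\theta\cdot F_s\zeta}\,d\sigma(\theta)$. Here $\sigma$ is the probability measure on the torus whose density is the squared modulus of the Fourier transform of $\sqrt W$. If $\eta'$ is an independent copy of $\eta$, then for fixed $s$,

$$\mathbb E\,g(\eta-\eta')=\int\exp\Big[-2\sum_v\nu(v)\big(1-\cos(\theta\cdot F_sv)\big)\Big]d\sigma\ \ge\ 1-2\sum_v\nu(v)(1-g(v)).$$

Averaging over $s$ and using Eq. (12) gives $\mathbb E\,h^2(S_\eta W,S_{\eta'}W)\le4\mathcal E$. With $\overline W=\mathbb E_\eta S_\eta W$, it follows that

$$\mathbb E\|S_\eta W-\overline W\|_1\le\mathbb E\|S_\eta W-S_{\eta'}W\|_1\le6\sqrt{\mathcal E}. \tag{13}$$

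*Step 4: drift.* For $0\le t\le1$, let $\eta_t$ have intensity $t\nu$, and put $W_t=\mathbb E_{\eta_t}S_{\eta_t}W$. By Eq. (11),

$$S_vW-W=W\,(r(v)-1)-S_v\big(W\,(r'(v)-1)\big).$$

Differentiate $W_t$, and apply Eq. (9) for $\eta_t$ to the second term:

$$\frac{dW_t}{dt}=\mathbb E_{\eta_t}S_{\eta_t}\sum_v\nu(v)(S_vW-W)=\mathbb E_{\eta_t}S_{\eta_t}\Big[W\cdot\big(\nu(r-1)-t^{-1}\eta_t(r'-1)\big)\Big].$$

Translations preserve the $\ell^1$-norm. Therefore

$$\mathbb E_s\Big\|\frac{dW_t}{dt}\Big\|_1\le2\mathcal D+t^{-1}\,\mathbb E\big|(\eta_t-t\nu)(r'-1)\big|.$$

Write $r'-1=2(\sqrt{r'}-1)+(\sqrt{r'}-1)^2$. Estimate the first part by its Poisson variance and the second by twice its mean. The last expectation is then at most $2\sqrt{t\mathcal E}+2t\mathcal E$. Integration over $t$ gives

$$\mathbb E\|\overline W-W\|_1\le2\mathcal D+4\sqrt{\mathcal E}+2\mathcal E.$$

Together with Eqs. (10) and (13), this proves the claim. ∎

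Now let the added intensity depend on a hidden parameter $x$, uniform on a finite set. Write $\nu_x=\ell_x\Lambda$, and suppose $\mathbb E_x\ell_x(v)\le\varepsilon$ for all $v$. Let $\rho_1\ge\rho_2\ge\cdots$ be the squared singular values, continued by zeros, of the operator

$$c\longmapsto f_c=\mathbb E_x[c_x\ell_x]$$

from $L^2$ of the uniform measure to $L^2(\Lambda)$. Put $\Gamma=\max_{1\le D\le T}D\rho_D$.

**Proposition 4.4.** (Adaptive counts: average over the hidden parameter.) *If $T\le m$ and $\Lambda(V)\le2m$, then*

$$\mathbb E_x\mathcal E(\nu_x)=O(\varepsilon T\ln m),\qquad \mathbb E_x\mathcal D(\nu_x)=O\big((\sqrt\Gamma+\varepsilon T)\ln^2m\big).$$

**Proof.** The pair $(s,z)$ consists of $2T$ nonnegative integers with means at most $2m$. Its entropy $H$, in nats, is thus $O(T\ln m)$.

Among laws with a given mean, a Poisson law has the least divergence from a given Poisson law. Since the $\xi_1(v)$ are independent, their mutual informations with $(s,z)$ sum to at most $H$. Hence

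$$H\ge\tfrac12\mathbb E\,\Lambda(r\ln r-r+1)\ge\tfrac12\mathbb E\,\Lambda\big((\sqrt r-1)^2\big).$$

This gives $\mathbb E_x\mathcal E(\nu_x)\le2\varepsilon H$.

For the second bound, let $c_x\in\{\pm1\}$ be the sign of $\nu_x(r-1)$, a function of $(s,z)$. With $\tilde\xi=\xi_1-\Lambda/2$, the definition of $r$ gives

$$\mathbb E_x\mathcal D(\nu_x)=2\,\mathbb E\,\tilde\xi(f_c).$$

We combine chaining with the selection bound of Russo and Zou (2016). Suppose a random function $f$ has entropy at most $H'$ and always satisfies $|f|\le2\varepsilon$ and $\Lambda(f^2)\le\varsigma^2$. For each fixed value of $f$ and $0<t\le1/(2\varepsilon)$, we have $\ln\mathbb Ee^{t\tilde\xi(f)}\le t^2\varsigma^2/2$. The variational formula for relative entropy gives $\mathbb E\tilde\xi(f)\le H'/t+t\varsigma^2/2$. Optimizing over $t$ yields

$$\mathbb E\,\tilde\xi(f)=O(\varsigma\sqrt{H'}+\varepsilon H'). \tag{14}$$

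For $D=1,2,4,\dots$ up to $T$, classify the functions $f_c$, over all sign vectors $c$, by rounding their first $D-1$ singular coordinates to a mesh of width $\sqrt\Gamma/D$. Each coordinate has modulus at most $\sqrt{\rho_1}\le\sqrt\Gamma$. So there are at most $(2D+1)^{D-1}$ classes, each of squared diameter at most $\Gamma/D+4\rho_D\le5\Gamma/D$.

Fix a member of each class, and let $f^{(D)}$ be the member that represents $f_c$. All these functions are bounded by $\varepsilon$. The function $f^{(1)}$ is deterministic, so $\mathbb E\tilde\xi(f^{(1)})=0$. The difference $f^{(2D)}-f^{(D)}$ has entropy $O(D\ln m)$ and squared norm $O(\Gamma/D)$. The difference between $f_c$ and its last representative has entropy at most $H$ and squared norm $O(\Gamma/T)$. Apply Eq. (14) to these $O(\ln m)$ differences and add the results. ∎

### 4.4. The lower bound

**Proof of Theorem 4.1(b).** By (R), a pattern $\hat y$ that violates the assertion would yield some $x^k$ after $N$ more counts. It therefore suffices to prove the assertion on $\hat x$ for procedures with $m^{\tau'}+O(\ln m)$ counts, where $\tau'=\tau-\epsilon>0$. We may fix the random choices of the controller.

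We first pass to a Poisson sample. Let its columns have intensity $\Lambda+\nu$, where

$$\Lambda=2m(1-Jq)\,Q,\qquad \nu=2b\sum_{k\le J}Q_{x^k}.$$

Give each point an independent private string and a uniform time stamp in $\{1,\dots,m^3\}$. We suppress these coordinates in the notation. W.h.p. there are at least $m$ points and all stamps differ. Bisection finds the $m$th stamp with $O(\ln m)$ counts. The first $m$ points follow the mixture model, and we run the procedure on them by restricting each condition to their stamps. The total number of counts is $T=m^{\tau'+o(1)}$.

By continuity and compactness, Eq. (7) provides a $\gamma>0$ with the following property. If $B(u)\ge-\gamma$, then

$$L(u)-B(u)\ge\tau'+\gamma,\qquad\text{and}\qquad G(u,\delta)\le-\gamma\ \text{ whenever }\ \Phi(K,\delta)\le\tau'+\gamma. \tag{15}$$

Split $\nu$ into $O(N)$ parts according to $k$ and the dendritic sum $\Theta$. The parts with $B(u)<-\gamma$ have total mass $o(1)$, so they can be omitted at a cost of $o(1)$ in total variation.

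Consider one of the remaining parts, with $x=x^k$. Its density relative to $\Lambda$ is supported on $|v|=\Theta$. By Eq. (5), it equals there

$$\ell_x(v)=\frac{q\,\mathbf 1[x\subset v]}{(1-Jq)\prod_{i\in x}p_i}=(1+o(1))\,\frac{b_\Theta}{L_\Theta}\,\frac{\mathbf 1[x\subset v]}{\pi_\Theta},$$

where the factor $1+o(1)$ does not depend on $v$. We may thus take $\varepsilon=2b_\Theta/L_\Theta$, and Eq. (15) gives $\varepsilon T\le m^{-\gamma+o(1)}$.

By (U), the restriction of $\Lambda$ to $|v|=\Theta$ is $(2+o(1))L_\Theta$ times the uniform measure. The operator of Proposition 4.4 is therefore a multiple of $U$, composed on both sides with diagonal operators close to the identity. It follows that

$$\rho_D\le3\lambda_d\,b_\Theta^2/L_\Theta\qquad\text{for }\binom N{d-1}<D\le\binom Nd,$$

and that $\rho_D=0$ beyond the admissible values of $d$. If such a $D$ is at most $T$, then $\binom Nd\le NT$. Hence $D\rho_D\le3G_{\Theta,d}\le m^{-\gamma+o(1)}$ by Eq. (15).

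Proposition 4.4 now shows that the averages of $\mathcal D$ and $\mathcal E$ are polynomially small for each part, and by subadditivity for their sum. By Proposition 4.3, the law of the answers is within $o(1)$ of $P$, on average over $x^1,\dots,x^J$. The law $P$ does not depend on the positions of these memories in $x(0)$. An $a$-set chosen independently of them has a hypergeometric overlap with each $x^k$, which is $(1/K+o(1))a$ w.h.p. ∎

### 4.5. The upper bound

There are at most $2^N=m^{O(1)}$ subsets of $x(0)$, so all the computations below take polynomial time. A procedure is stopped if it would exceed its allowance of counts.

**Proposition 4.5.** (Pattern part retrieval for $\beta=0$.) *If $\beta=0$, then $\tau=\max(0,L(p))$, and $m^{\tau+o(1)}$ counts w.h.p. determine $x^1,\dots,x^J$.*

**Proof.** The condition $B(u)\ge0$ forces $u=p$. Since $\lambda_d\le1$, we have $G(p,\delta)\le\Phi(K,\delta)-L(p)$. This gives the value of $\tau$.

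Read all columns whose dendritic sum is within $N^{2/3}$ of $a+p(N-a)$. W.h.p. there are at most $m^{\tau+o(1)}$ of them, including $(1+o(1))b$ from each $y^k$. Output the $a$-sets contained in at least $p^{1/4}b$ of these columns. Every $x^k$ qualifies.

For any other $a$-set $x$, let $x^k$ be the nearest memory and put $t=|x\setminus x^k|\ge1$. Each other memory contains at most half of $x$. By Eq. (2), the expected number of columns outside $y^k$ that contain $x$ is polynomially small. W.h.p. this number is bounded by a constant for all $x$ at once.

The number of columns in $y^k$ that contain $x$ is binomial with mean $(1+o(1))bp^t$. It exceeds $p^{1/2}b$ with probability at most $e^{-cbt}$, where $c=c(p)>0$. There are at most $JN^{2t}$ sets $x$ for each $t$, and $b/\ln N\to\infty$. Hence w.h.p. no other set qualifies. ∎

For $\beta>0$ we compute a score for every $a$-set. Put $l=\lceil\ln N\rceil$.

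**Proposition 4.6.** (Scores from pattern parts or conditional links.) *Let $\beta>0$. With $m^{\tau+\epsilon/2}$ counts one can compute numbers $Z_x$ such that w.h.p., uniformly over all $a$-sets $x\subset x(0)$,*

$$Z_x=\sum_{k\le J}\psi_x(x^k)+o(1),$$

*where $\psi_x(x)=1$ and $|\psi_x(x')|\le\exp(-l\,|x\setminus x'|/N)$.*

**Proof.** *Case 1: $\tau_{\rm P}\le\tau_{\rm L}$.* Take a minimizer $u$ for $\tau_{\rm P}$ and move it slightly towards $p$. Since $B$ is concave and $B(p)=\beta>0$, we obtain $B(u)>0$, $u<1$ and $L(u)-B(u)\le\tau+\epsilon/4$. Put $\Theta=a+\lfloor u(N-a)\rfloor$.

Each unit with dendritic sum $\Theta$ marks itself with probability $N^2/b_\Theta$. The expected number of marked units is $O(N^2(1+L_\Theta/b_\Theta))$, so w.h.p. we can read all their columns.

Let $N^2Z_x$ be the number of marked columns that contain $x$. Let $\psi_x(x')$ be the probability that a uniform $\Theta$-superset of $x'$ contains $x$. Then $\psi_x(x)=1$ and $\psi_x(x')\le u^{|x\setminus x'|}$, as required. By (U) and Eq. (5), $\mathbb EZ_x=\sum_k\psi_x(x^k)+o(1)$. A deviation of $N^{-1/4}$ has probability $\exp(-\Omega(N^{3/2}))$, which permits a union bound over $x$.

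*Case 2: $\tau_{\rm L}<\tau_{\rm P}$.* Take a minimizer $(u,\delta)$ for $\tau_{\rm L}$. Then $L(u)-B(u)\ge\tau_{\rm P}>0$. In particular $u<1$, because $L(1)-B(1)=-\omega$. The exponent of $b_\Theta\lambda_d$ is

$$G(u,\delta)+L(u)-B(u)-\Phi(K,\delta)\ge\tau_{\rm P}-\tau_{\rm L}>0.$$

By Eq. (8), an arbitrarily small change of $\delta$ makes $G(u,\delta)>0$ and $\delta<\delta_u$. We can thus choose integers $\Theta,d$ and a constant $c>0$ such that, for large $m$,

$$d+l\le\min(a,N-\Theta),\qquad \binom N{d+l}\le m^{\tau+\epsilon/4},\qquad G_{\Theta,d}\ge m^c,\qquad b_\Theta\lambda_d\ge m^c. \tag{16}$$

The polynomials of degree at most $d$ on the $a$-sets form a permutation-invariant space of dimension $\binom Nd$. Its reproducing kernel therefore equals $\binom Nd$ on the diagonal. Dividing by this value gives polynomials $\kappa_x$ with $\kappa_x(x)=1$, $|\kappa_x|\le1$ and $\|\kappa_x\|_2^2=1/\binom Nd$. Set

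$$\psi_x(x')=\kappa_x(x')\,\big(|x\cap x'|/a\big)^l.$$

This function satisfies the required bounds and has degree at most $d+l$.

By the singular value decomposition of $U$, there is a polynomial $f_x$ of degree at most $d+l$ on the $\Theta$-sets with $U^*f_x=\psi_x$ and $\|f_x\|_2^2\le\|\psi_x\|_2^2/\lambda_{d+l}$. The equation says that the average of $f_x$ over the supersets of $x'$ is $\psi_x(x')$. The reproducing kernel on the $\Theta$-sets gives $\|f_x\|_\infty^2\le\binom N{d+l}\|f_x\|_2^2$. Replacing $d+l$ by $d$ changes these quantities by factors $m^{o(1)}$. So Eq. (16) implies

$$L_\Theta\|f_x\|_2^2\le b_\Theta^2\,m^{-c+o(1)},\qquad \|f_x\|_\infty^2\le b_\Theta\,m^{-c+o(1)}. \tag{17}$$

Extend $f_x$ by zero to sets of other sizes. Ask for the links (4) of order $d+l$ and for the $N$ row sums. Let $\hat Q$ be the product measure with the observed row densities $\hat p_i$, and put

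$$Z_x=b_\Theta^{-1}\Big[\sum_jf_x(v_j)-m\hat Q(f_x)\Big].$$

The second term corrects for unit usage, in the spirit of Buckingham and Willshaw (1993). The sum has expectation

$$m(1-Jq)Q(f_x)+b\sum_kQ_{x^k}(f_x).$$

Three errors remain to be bounded.

1. By Eq. (17), the sum has variance at most $b_\Theta^2m^{-c+o(1)}$ and terms of size at most $b_\Theta m^{-c/2}$. By Bernstein's inequality, w.h.p. it is within $o(b_\Theta)$ of its expectation for all $x$.
2. W.h.p. $|\hat p_i-p_i|\le m^{-1/2}\ln m$ for all $i$, since $q\le m^{-1/2}$. Thus $m\hat Q(f_x)$ differs from $m(1-Jq)Q(f_x)$ by at most $m^{-1/2+o(1)}L_\Theta\|f_x\|_2$. This is $o(b_\Theta)$ by Eq. (17) and $L_\Theta\le m$.
3. By (U), $bQ_{x^k}(f_x)=b_\Theta\big[\psi_x(x^k)+O(\sqrt q\ln^2m)\|f_x\|_\infty\big]$. The error in the bracket is $o(1)$, because $\|f_x\|_\infty\le\sqrt b$ and $\sqrt{qb}=b/\sqrt m$ is polynomially small. ∎

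**Proof of Theorem 4.1(a).** Let $\beta>0$, and consider the sets $x$ with $Z_x\ge1/2$. Since the memories are disjoint, these sets include every $x^k$. Each of them satisfies

$$|x\setminus x^k|\le t_0:=\lceil N\ln(3J)/l\rceil=o(a)$$

for some $k$. They therefore form $J$ separated clusters. Choose one set $x$ from each cluster.

A forward step from $x$ with threshold $a-t_0$ activates all of $y^k$. Any other activated unit has $|v_j\cap x^k|\ge a-2t_0$. The expected number of such units is $mp^am^{o(1)}=bm^{-\omega+o(1)}$. By (R), a backward step now gives $x^k$ exactly. For $\beta=0$, Proposition 4.5 gives the $x^k$ directly.

In both cases, a final forward step from $x^k$ with threshold $a$ gives $y^k$ with no misses and, w.h.p., $o(b)$ false alarms. ∎

## 5. Evaluation of the exponent

### 5.1. Logarithmic activity

The sparse memories of Sommer and Palm correspond to $\beta=0$, where

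$$\tau=\max\Big\{0,\ 1-\alpha K\,I\Big(p+\frac{1-p}K,\,p\Big)\Big\}. \tag{18}$$

When positive, this is also the exponent of the number of false alarms left by one forward step, with the threshold just low enough to keep most correct units. Up to factors $m^{o(1)}$, every such false alarm costs one count.

Take $p=1/2$ and $K=2$, so that half of the initial pattern is wrong. Let $H_2$ denote binary entropy in bits. As $A\uparrow\ln2$,

$$\tau\to2H_2(3/4)-1=0.6225\ldots$$

At such loads, CB retrieval with ANDing fails with $m^{0.62}$ iterations, whatever its threshold strategy.

### 5.2. Larger content activity

Keep $p=1/2$ and $K=2$, and let $\alpha$ be sufficiently close to its lower limit $(1-\beta)/\ln2$. The load is then close to $\ln2$.

By Eq. (7), $\tau=0$ exactly when some $u$ satisfies $B(u)\ge0$ and $2B(u)\ge L(u)$. This condition has the form of the detection boundary for sparse mixtures (Donoho and Jin, 2004). At the limiting value of $\alpha$,

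$$2B(u)-L(u)=2\beta-1+2(1-\beta)\Big[H_2(u)-H_2\Big(\frac{1+u}2\Big)\Big].$$

The bracket has its unique maximum at $u=1/\sqrt2$, with value $\log_2\frac{1+\sqrt2}2$. At this point $B(u)>0$ whenever $\beta\ge0.12$. The exponent therefore vanishes above

$$\beta^*=\frac{1-c_0}{2-c_0}=0.3136\ldots,\qquad c_0=2\log_2\frac{1+\sqrt2}2,$$

and is positive below this value.

Just below $\beta^*$, Eq. (8) shows that $\tau_{\rm L}$ is arbitrarily small. In contrast, $\tau_{\rm P}$ stays away from zero, because in the limit $L-B$ vanishes only at $u=1$, where $B<0$. In this range, links of order proportional to $\ln m$ are optimal and strictly better than pattern part retrieval.

For $0.12\le\beta<\beta^*$, the exponent $\tau$ strictly exceeds $\min_u[L(u)-2B(u)]$, the value that corresponds to a bound of the form $L_\Theta/b_\Theta^2$. Indeed, this minimum is attained only at $u=1/\sqrt2$. There, pattern part retrieval costs an additional polynomial factor $b_\Theta$, and the links cost an additional polynomial factor $1/\lambda_d$.

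### 5.3. Ambiguous initial patterns

Suppose that $\beta=0$ and that $K$ superimposed addresses are to be segmented with $m^{o(1)}$ counts. Then $\tau=0$ is necessary. Eqs. (3) and (18), with $I(u,p)\le(u-p)^2/(p(1-p))$, give

$$A\le K\,I\Big(p+\frac{1-p}K,\,p\Big)\log_2\frac1{1-p}\le\frac1{K\ln2}.$$

Denser content patterns remove this loss. For $p=1/2$, Eq. (2) implies $\alpha>1/(2\ln2)$. Pinsker's inequality then gives $L(p)\le1-1/(4K\ln2)$. Thus $2B(p)\ge L(p)$, and $\tau=0$, whenever

$$\frac12-\frac1{6K}\le\beta<\frac12.$$

With such content activity, any fixed number $K$ of addresses can be segmented with $m^{o(1)}$ counts at loads arbitrarily close to $\ln2$.

## 6. Conclusions

### 6.1. Implications of the analysis

Within the class of counting procedures, no strategy has a smaller exponent than the better of pattern part retrieval and conditional links of higher order.

For logarithmic activity in both layers, $m^{o(1)}$ iterations of CB retrieval with ANDing do not improve the asymptotic false alarm tolerance of a well-tuned single step. This is compatible with the large gains that Sommer and Palm observed at finite size. For polynomial content activity, feedback does improve the asymptotic tolerance, and it can preserve the full Willshaw load.

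### 6.2. Limits of the result

The lower bound uses the confinement of $x$-activity to the initial pattern and the common rule for the $y$-units. It does not cover procedures that feed back into the whole $x$-layer, such as CB variant I. We have not treated initial patterns with misses. The matching procedures use a controller with polynomial computing time, and we do not claim that plain threshold dynamics attain the same exponent.

It remains open whether the $x$-units outside the initial pattern can reduce the number of iterations by serving as a hidden layer.
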